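\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Proportionality of the Expanding Approvals Rule:\\ A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expanding Approvals Rule (EAR) of Aziz and Lee selects $k$ candidates from the weak orders of $n$ voters. Their main theorem is that it satisfies generalised proportionality for solid coalitions (PSC) with the Droop quota $n/(k+1)+\varepsilon$. We give a short direct proof that EAR, run with any quota $q\in(n/(k+1),n/k]$, satisfies generalised $q$-PSC. The proof inspects one round: the one in which the coalition's weight first drops below $q$. We also show that the quota of the axiom cannot be chosen independently of the quota of the rule. With its original default quota, EAR can violate the axiom for a smaller $\varepsilon$, whereas a quota used by Casey and Elkind works for all $\varepsilon>0$ at once.
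\end{abstract}

\section{Introduction}

\begin{quote}
In a really equal democracy, every or any section would be represented, not disproportionately, but proportionately.---John Stuart Mill (Considerations on Representative Government, 1861)
\end{quote}

Suppose that $n$ voters rank $m$ candidates, possibly with ties, and that $k$ seats are to be filled. The classical way to make Mill's demand precise is \emph{proportionality for solid coalitions} (PSC), due to \citet{Dumm84}. A group that amounts to $\ell$ quotas, and whose members all put the same set of candidates on top, should obtain $\ell$ of these candidates, or all of them if there are fewer.

\citet{AzLe20} extended PSC to weak orders and designed the \emph{Expanding Approvals Rule} (EAR) to satisfy the extension. Under EAR, voters approve longer and longer initial segments of their rankings, and spend their voting weight on approved candidates at a price of one quota each. For the Hare quota, the guarantee was later strengthened by \citet{AzLe21} and by \citet{BrPe23}. \citet{DePe24} showed that a version of the single transferable vote also satisfies generalised PSC.

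The analyses of EAR known to us fix the approval level at which a coalition agrees, and ask how much weight the coalition has left at that level. However, the committee may be full before that level is reached. The original proof has a separate argument to exclude this, and the proof of \citet{AzLe21} has a separate case for it. \citet{BrPe23} reformulate the rule and pass through price systems.

\paragraph{Contributions}
We reverse the question: we fix the weight and ask for the level. In every run, the weight of the coalition drops below one quota at some point. If this happens early, the coalition has paid for $\ell$ candidates that it ranks highly. If it happens late, all the candidates it solidly supports have been selected. This is the entire proof (Proposition~\ref{prop:main}). It uses no earlier result, intermediate axiom or price system, and it has no case for early termination. It shows that EAR with quota $q$ satisfies generalised $q$-PSC, for all weak orders, all $q\in(n/(k+1),n/k]$, all tie-breaking and all ways of sharing the payments.

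The idea of bounding a group's spending by the number of winners it approves is not ours. It is in \citet{AzLe20}, and it also underlies the priceability argument of \citet{PeSk20}. Our contribution is the choice of the round at which to apply it.

We also settle a point about the Droop quota $n/(k+1)+\varepsilon$. The original theorem is false if one reads it as combining the default quota of EAR with an arbitrarily small $\varepsilon$ in the axiom (Example~\ref{ex:default}). That reading becomes true with a quota taken from \citet{CaEl25} (Corollary~\ref{cor:exact}). The monotonicity properties of EAR are not treated here.

\section{Model and Axioms}

We first fix notation and then state the axiom. The model and both definitions are those of \citet{AzLe20}.

\subsection{Model}

Let $N$ be a set of $n\ge1$ voters and $C$ a set of $m$ candidates, and let $1\le k\le m$. Each voter $i$ has a weak order $\succsim_i$ on $C$, with strict part $\succ_i$. A \emph{committee} is a set of $k$ candidates. At \emph{level} $j\in\{1,\dots,m\}$, voter $i$ \emph{approves} the candidates in
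\[
A_i(j)=\bigl\{c\in C : |\{d\in C: d\succ_i c\}|<j\bigr\}.
\]
Thus $A_i(1)\subseteq\dots\subseteq A_i(m)=C$.

Aziz and Lee write this set as $\{c: c\succsim_i c^{(i,j)}\}$, where $c^{(i,j)}$ is the $j$-th candidate of voter $i$ once her ties are broken. The two descriptions agree. If $c\succsim_i c^{(i,j)}$, then only the first $j-1$ candidates can be strictly preferred to $c$, and otherwise all of the first $j$ are.

\subsection{PSC under Weak Orders}

\begin{definition}[Generalised solid coalition]
A group $N'\subseteq N$ is a \emph{generalised solid coalition} for a non-empty set $C'\subseteq C$ if $c\succsim_i d$ for all $i\in N'$, $c\in C'$ and $d\in C\setminus C'$.
\end{definition}

\begin{definition}[Generalised $q$-PSC]
Let $q>0$. A committee $W$ satisfies \emph{generalised $q$-PSC} if
\begin{equation}\label{eq:psc}
\Bigl|W\cap\bigcup_{i\in N'}A_i(|C'|)\Bigr|\ \ge\ \min\{\ell,|C'|\}
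\end{equation}
whenever $\ell$ is a positive integer and $N'$ is a generalised solid coalition for $C'$ with $|N'|\ge\ell q$.
\end{definition}

The axiom is called \emph{generalised Hare-PSC} for the quota $n/k$, and \emph{generalised Droop-PSC} for the quota $q_D=n/(k+1)+\varepsilon$ with a small $\varepsilon>0$.

\section{Expanding Approvals Rule (EAR)}

Call a quota $q$ \emph{admissible} if $n/(k+1)<q\le n/k$. EAR is defined for admissible quotas, and we write $q$-EAR to show which one is used. Every voter holds a weight, and the weight of a group is the sum of its members' weights. The \emph{support} of a candidate is the current weight of the voters who approve it at the current level. The rule is given as Algorithm~\ref{alg:ear}. A \emph{round} is one pass through its loop.

\begin{algorithm}[ht]
\caption{$q$-EAR \citep{AzLe20}}\label{alg:ear}
\begin{algorithmic}[1]
\STATE $W\leftarrow\emptyset$; \ $j\leftarrow1$; \ $w_i\leftarrow1$ for all $i\in N$
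\WHILE{$|W|<k$}
  \IF{some $c\in C\setminus W$ has support at least $q$ at level $j$}
    \STATE Add one such $c$ to $W$.
    \STATE Each voter $i$ with $c\in A_i(j)$ \emph{pays} some $p_i\in[0,w_i]$, the payments summing to $q$.
    \STATE $w_i\leftarrow w_i-p_i$ for each of these voters
  \ELSE
    \STATE $j\leftarrow j+1$
  \ENDIF
\ENDWHILE
\RETURN $W$
\end{algorithmic}
\end{algorithm}

The rule always returns a committee. While $|W|<k$, the total weight is at least $n-(k-1)q\ge q$. At level $m$ every candidate has this much support, so the level never has to be raised beyond $m$.

Aziz and Lee propose defaults for the three choices left open. Payments are proportional to weights. Among the eligible candidates, priority goes to the one with the most first ranks, then the most second ranks, and so on. The quota is
\[
\bar q=\frac{n}{k+1}+\bar\varepsilon,
\qquad\text{where}\qquad
\bar\varepsilon=\frac1{m+1}\Bigl(\Bigl\lfloor\frac n{k+1}\Bigr\rfloor+1-\frac n{k+1}\Bigr).
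\]
Since $0<\bar\varepsilon\le1/(k+1)$, this quota is admissible whenever $n\ge k$. Our main proof uses none of these defaults.

\section{Proportional Representation under EAR}

\subsection{Generalised PSC}

\begin{proposition}\label{prop:main}
Let $n/(k+1)<q\le n/k$. Under weak orders, every outcome $W$ of $q$-EAR satisfies generalised $q$-PSC.
\end{proposition}

\begin{proof}
Let $N'$ be a generalised solid coalition for $C'$ with $|N'|\ge\ell q$. Put $r=|C'|$ and $U=\bigcup_{i\in N'}A_i(r)$. Each $i\in N'$ has $C'\subseteq A_i(r)$, because she can rank only the other $r-1$ members of $C'$ strictly above a given member.

The weight of $N'$ is at least $q$ at the start and at most $n-kq<q$ at the end. Consider the round in which it first drops below $q$.

If $j\le r$ in that round, then by its end $N'$ has paid more than $(\ell-1)q$, all of it for candidates in $W\cap U$. Each of them costs $q$, so $|W\cap U|\ge\ell$.

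If $j>r$, then the level was raised from $r$ to $r+1$ while $N'$ still gave every member of $C'$ support at least $q$. So all of $C'$ had been selected by then, and $|W\cap U|\ge|C'|$.
\end{proof}

\begin{remark}\label{rem:rank}
Solidity and the value of $r$ were used only to get $C'\subseteq A_i(r)$. So for every group $N'$ with $|N'|\ge\ell q$ and every level $r$, the same proof gives
\[
\Bigl|W\cap\bigcup_{i\in N'}A_i(r)\Bigr|\ge\ell
\qquad\text{or}\qquad
\bigcap_{i\in N'}A_i(r)\subseteq W.
\]
This is the axiom rank-PJR+ with quota $q$. \citet{BrPe23} introduced it, and established it for EAR, with $q=n/k$.
\end{remark}

\subsection{The Droop Quota}

The theorem of Aziz and Lee is the Droop case of Proposition~\ref{prop:main}.

\begin{corollary}\label{cor:droop}
Let $q$ be admissible. Under weak orders, $q$-EAR satisfies generalised Hare-PSC, and it satisfies generalised Droop-PSC for every $q_D\ge q$. For $q=\bar q$, this covers every $\varepsilon\ge\bar\varepsilon$, including the integral Droop quota $\lfloor n/(k+1)\rfloor+1$.
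\end{corollary}

\begin{proof}
If $q'\ge q$, then a coalition of size at least $\ell q'$ has size at least $\ell q$.
\end{proof}

The original statement does not specify $\varepsilon$, and its proof relies on the implication
\begin{equation}\label{eq:impl}
|N'|\ge\ell q_D\ \Longrightarrow\ |N'|\ge\ell\bar q.
\end{equation}
Whenever \eqref{eq:impl} holds, even with $\varepsilon<\bar\varepsilon$, Proposition~\ref{prop:main} with $q=\bar q$ gives the original conclusion. For small $\varepsilon$, however, \eqref{eq:impl} can fail, and the conclusion can fail with it.

\begin{example}\label{ex:default}
Let $n=5$, $m=4$ and $k=3$, so that $\bar q=7/5$. Take the strict preferences
\begin{align*}
1,2,3,4:&\quad a,b,c,d\\
5:&\quad d,a,b,c.
\end{align*}
EAR selects $a$ at level 1 and $b$ at level 2. Both are paid for by $N'=\{1,2,3,4\}$, whose weight falls to $6/5$. At level 3, the supports of $c$ and $d$ are $6/5$ and $1$, both below $\bar q$. At level 4 both candidates are eligible. The default priority selects $d$, which has a first rank while $c$ has none.

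The outcome $\{a,b,d\}$ contains only two members of $\{a,b,c\}$. Yet $N'$ is solid for this set, and $|N'|=4\ge3(5/4+\varepsilon)$ for $0<\varepsilon\le1/12$. Droop-PSC is violated for all these $\varepsilon$.
\end{example}

Recent work often states the Droop condition as $|N'|>\ell n/(k+1)$, which amounts to imposing the axiom for all $\varepsilon>0$ \citep[e.g.,][]{CaEl25,MiKi26}. This form also follows from Proposition~\ref{prop:main} once the quota is small enough. The rounding step below is Lemma~1 of \citet{CaEl25}. Up to rescaling, $q^*$ is the price they use for the Method of Equal Shares in their Theorem~3.

\begin{corollary}\label{cor:exact}
Let $n/(k+1)<q\le q^*$, where $q^*=(n+1/k)/(k+1)$. Under weak orders, every outcome of $q$-EAR satisfies \eqref{eq:psc} for all positive integers $\ell$ and all generalised solid coalitions with $|N'|>\ell n/(k+1)$.
\end{corollary}

\begin{proof}
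As $n\ge1$, we have $q^*\le n/k$, so $q$ is admissible. If $|N'|>\ell n/(k+1)$, then $\ell\le k$, and integrality gives $(k+1)|N'|\ge\ell n+1\ge\ell(n+1/k)$. Hence $|N'|\ge\ell q$, and Proposition~\ref{prop:main} applies.
\end{proof}

\section{Other Proofs}

We compare the proof of Proposition~\ref{prop:main} with the three closest arguments that we know.

\subsection{The Original Proof}

\citet{AzLe20} assume a violation and reduce to $\ell\le|C'|$. They take the first level $j^*$ at which all of $N'$ approve all of $C'$. An inner proof by contradiction, which compares two estimates of the remaining weight, shows that level $j^*$ is reached. They then count the relevant winners chosen before that level, the weight left to $N'$, and the members of $C'$ still available.

In our proof the inspected round exists simply because $n-kq<q$. No reduction to $\ell\le|C'|$ is needed, since each of the two possibilities for $j$ yields one term of $\min\{\ell,|C'|\}$. The available candidates are never counted.

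\subsection{Inclusion PSC}

The shortest earlier direct argument that we know is Proposition~7 of \citet{AzLe21}. It shows that a participatory budgeting version of EAR, with Hare prices, satisfies Inclusion PSC. Their Proposition~8 then yields generalised PSC. The proof starts from a violation and an unselected member of $C'$. It distinguishes whether the rule stops after level $|C'|$ or no later than that level, and reaches a contradiction by a different weight calculation in each case.

That distinction comes from inspecting a prescribed level, and it remains when the proof is specialised to unit costs. In our proof the level at which the rule stops plays no role.

\subsection{Rank-Priceability}

\citet{BrPe23} use the Hare quota and let the rule run through all $m$ levels. They extend the price systems of \citet{PeSk20} to rankings, show that outcomes of EAR admit such systems, and deduce rank-PJR+, which implies generalised PSC. Price systems are informative in their own right, since they apply to other rules as well. For EAR, Remark~\ref{rem:rank} reaches rank-PJR+ without them, for every admissible quota.

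\section{Conclusions}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Proof & Quota & Intermediate notions & Early termination\\
\midrule
\citet{AzLe20} & Droop & none & inner contradiction\\
\citet{AzLe21} & Hare & Inclusion PSC & separate case\\
\citet{BrPe23} & Hare & price systems, rank-PJR+ & rule reformulated\\
Proposition~\ref{prop:main} & any admissible & none & plays no role\\
\bottomrule
\end{tabular}
\caption{Routes from EAR to generalised PSC.}\label{tab:proofs}
\end{table}

We showed that the generalised $q$-PSC guarantee of $q$-EAR can be read off from the round in which a coalition ceases to hold a full quota. Table~\ref{tab:proofs} sets this proof beside the earlier ones. All four are elementary and share the same accounting of payments. The saving lies in the steps around that accounting, and it is largest relative to the original proof. Keeping the quota as a parameter also separates the proportionality argument from the rounding of the Droop quota. If Droop-PSC is wanted for every $\varepsilon>0$, then $q^*$ is a safe quota for EAR and $\bar q$ in general is not.

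\begin{thebibliography}{8}

\bibitem[Aziz and Lee(2020)]{AzLe20}
H.~Aziz and B.~E. Lee.
The expanding approvals rule: improving proportional representation and monotonicity.
\emph{Social Choice and Welfare}, 54:1--45, 2020.
Our comments refer to the working paper, arXiv:1708.07580, first posted in August 2017.

\bibitem[Aziz and Lee(2021)]{AzLe21}
H.~Aziz and B.~E. Lee.
Proportionally representative participatory budgeting with ordinal preferences.
In \emph{Proceedings of AAAI}, 2021. Numbering as in arXiv:1911.00864.

\bibitem[Brill and Peters(2023)]{BrPe23}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
In \emph{Proceedings of ACM EC}, 2023. arXiv:2302.01989.

\bibitem[Casey and Elkind(2025)]{CaEl25}
M.~M. Casey and E.~Elkind.
Justified representation: from Hare to Droop.
arXiv:2508.00811, 2025.

\bibitem[Delemazure and Peters(2024)]{DePe24}
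T.~Delemazure and D.~Peters.
Generalizing instant runoff voting to allow indifferences.
arXiv:2404.11407, 2024.

\bibitem[Dummett(1984)]{Dumm84}
M.~Dummett.
\emph{Voting Procedures}. Oxford University Press, 1984.

\bibitem[Micha and Kizilkaya(2026)]{MiKi26}
E.~Micha and F.~E. Kizilkaya.
Proportional representation for almost-solid coalitions and the proportional veto core for rankings.
arXiv:2611.25677, 2026.

\bibitem[Peters and Skowron(2020)]{PeSk20}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of ACM EC}, 2020. arXiv:1911.11747.

\end{thebibliography}

\end{document}
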